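# Polynomial Learning of Positive Networks of Arbitrary Depth under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks whose first layer computes squares or absolute values of arbitrary linear forms and whose later layers have nonnegative weights and biases. Suppose the activations are Bernstein functions, such as softsign, $1-e^{-t}$, $\log(1+t)$, or $\sqrt t$. We show that such a network can be learned under standard Gaussian inputs, to squared error $\varepsilon$ relative to the second moment of the labels, with $d\cdot\mathrm{poly}(1/\varepsilon)$ samples and $\mathrm{poly}(d,1/\varepsilon)$ real operations. The bounds do not depend on the depth, the width, or the size and conditioning of the weights. Positive bias-free ReLU networks are a special case with one hidden layer. For arbitrary labels, the excess risk is at most $\varepsilon$ plus a constant times a fixed power of the approximation error. The condition on the activation is exact: every other bounded, continuous, nondecreasing activation leads to a superpolynomial statistical-query lower bound. The algorithm comes from a general result about functions with a nonnegative Fourier transform, namely that the part of the spectrum connected to the origin can be learned in polynomial time. Its proof uses a tensor compression that needs no rank bound and a decoder that evaluates a posterior mean on pure noise.

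## 1. Introduction

Positive output weights make one-hidden-layer, bias-free ReLU networks learnable under Gaussian inputs in time polynomial in dimension, width, and inverse accuracy. This was proved by Zheng [22] and by Diakonikolas, Diakonikolas, Wang, and Zarifis [5]. We ask whether positivity still helps when there are more layers. Without sign restrictions, two hidden layers are already hard [2], and the general algorithm for deep ReLU networks is exponential in the size of the network [3].

We show that positivity gives polynomial learnability at every depth, and we determine the saturating activations for which it does. A typical target is

$$
f(x)=a^\top\varphi\big(A_D\,\varphi(\cdots\varphi(A_1|Wx|+b_1)\cdots)+b_D\big),\qquad \varphi(t)=\frac{t}{1+|t|}. \tag{1}
$$

Here $W$ is any matrix, the absolute value and $\varphi$ act entrywise, and $a,A_i,b_i$ have nonnegative entries. The learner is told neither the architecture nor the activations. The admissible activations are the Bernstein functions. Softsign is one, whereas $\tanh$ is not, and admitting $\tanh$ makes the problem hard for statistical queries.

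The one-layer algorithms rely on the fact that the moment matrices have rank at most the width, and they proceed by locating the hidden directions. Both steps break down with a second layer. For example, the Fourier transform of $\exp(-\sum_i|x_i|/d)$ is a product of Cauchy densities, so it is spread over all of $\mathbb R^d$. What survives composition is the sign of the Fourier transform. A finite difference of a deep positive network has a nonnegative spectrum, in which every significant frequency is joined to the origin through significant frequencies.

Our algorithm follows these connections. Multiplying the labels by $e^{-\mathrm i z\cdot x}$ moves a known frequency $z$ to the origin. Positivity then lets us learn the Hermite tensors of logarithmic order in polynomial time, whatever their rank. These tensors determine the posterior mean for a Gaussian observation of a frequency near $z$. An entropy inequality shows that this posterior mean, evaluated on pure noise, moves $z$ a constant fraction of the way toward any given significant frequency nearby, with inverse-polynomial probability. A packing bound limits the number of frequencies that have to be stored.

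**Relation to prior work.** Implicit moment computation was introduced by Liu and Li [16] and developed by Diakonikolas and Kane [6]. We use their framework in the isometric tensor-train form of [22], including the complex Gaussian evaluation of Hermite polynomials. Those analyses use a bound on the number of components, which Lemma 3.2 replaces by an operator-norm estimate. The pattern of proposing, testing, and pruning centers comes from [5, 22]. Liu and Yan [17] extend the one-layer results to a fixed number of negative output weights. The learners of [5, 17, 22] have costs that grow with the width, and none treats a second hidden layer. On the other hand, [5, 22] return small ReLU networks, while our hypothesis is improper.

Other algorithms for deeper networks cover norm-bounded sigmoids feeding a single unit [13], or random networks of constant depth with an exponent depending on the accuracy [4]. Networks with nonnegative weights and concave activations are used in practice as deep submodular functions [9]. The closure property behind Lemma 5.1 is classical and goes back to Schoenberg and Bochner [18, 19]. Dimension reduction by the second Hermite moment was used for positive ReLU networks in [7].

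Searching for large Fourier coefficients is familiar from query learning [15] and from the staircase property on the cube [1]. Covers combined with local polynomial fits are used for Gaussian location mixtures in [10, 12], and [12] obtains new centers by denoising samples. The entropy computation in Lemma 4.2 is a form of the mismatched estimation identity [21], also familiar from stochastic localization [11]. Our lower bounds use the hidden-direction method of [7, 8].

## 2. Models and main results

Let $X\sim\mathcal N(0,I_d)$, and write $\|\cdot\|_q$ for the $L^q$ norm under this law. A continuous function $\varphi:[0,\infty)\to[0,\infty)$ is a *Bernstein function* if it is smooth on $(0,\infty)$ and $(-1)^{j-1}\varphi^{(j)}\ge0$ there for all $j\ge1$. Examples are $t/(1+t)$, $1-e^{-t}$, $\log(1+t)$, and $t^\alpha$ for $0<\alpha\le1$.

A *positive network* is a finite sequence of units, each of one of the two forms

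$$
y_j(x)=(w_j\cdot x)^2,\qquad y_j(x)=\varphi_j\Big(b_j+\sum_{i<j}a_{ji}\,y_i(x)\Big),
$$

together with an output

$$
f(x)=\ell\cdot x+b+\sum_ja_jy_j(x). \tag{2}
$$

The vectors $w_j,\ell\in\mathbb R^d$ are arbitrary, and the scalars $a_{ji},b_j,a_j,b$ are nonnegative. Let $\mathcal F$ be the class of outputs of positive networks in which every $\varphi_j$ is a Bernstein function. The number of units is unrestricted, and the activation may change from unit to unit.

Since $|t|=\sqrt{t^2}$, the class contains (1). It also contains every sum $\sum_ia_i\sigma(w_i\cdot x)$ with $a_i\ge0$ when $\sigma$ is ReLU, softplus, SiLU, or GELU. Indeed, each of these equals $t/2+\varphi(t^2)$ for a Bernstein function $\varphi$. With $c_k=\pi^2(2k-1)^2$, the first three correspond to

$$
\varphi(s)=\frac{\sqrt s}2,\qquad \varphi(s)=\log2+\sum_{k\ge1}\log\Big(1+\frac s{c_k}\Big),\qquad \varphi(s)=\sum_{k\ge1}\frac{2s}{s+c_k}.
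$$

For GELU, $\varphi'(s)=(8\pi)^{-1/2}\big(e^{-s/2}+\int_0^1e^{-sr^2/2}dr\big)$.

The learner receives independent copies of $(X,Y)$. After division by a known bound, we assume $\mathbb EY^2\le1$. Put

$$
g(X)=\mathbb E[Y\mid X],\qquad \mathcal V=\mathbb E(Y-g(X))^2,\qquad \mathcal A=\inf_{f\in\mathcal F}\|g-f\|_2^2 .
$$

The risk of a predictor $h$ is $\mathcal R(h)=\mathbb E(Y-h(X))^2=\mathcal V+\|g-h\|_2^2$.

**Theorem 2.1 (Learning positive networks of any depth and width).** *There are universal constants $c,C>0$ with the following property. For $\varepsilon,\delta\in(0,1/2)$, a randomized algorithm uses $d\,\varepsilon^{-C}\log(1/\delta)$ samples and $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ operations and returns $h$ such that, with probability at least $1-\delta$,*

$$
\mathcal R(h)\le\mathcal V+4\mathcal A^{c}+\varepsilon. \tag{3}
$$

*In particular, $\|h-g\|_2^2\le\varepsilon$ when $g\in\mathcal F$. The algorithm needs only $d,\varepsilon,\delta$ and the samples. Evaluating $h$ takes $d\,\varepsilon^{-C}\log(1/\delta)$ operations.*

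For comparison, the agnostic bound of [22] for width-$k$ ReLU networks is linear in the approximation error, with a factor $k^3\log^{9/2}(2k/\varepsilon)$. For the class $\mathcal F$, a fractional power is unavoidable for statistical-query algorithms (Remark 7.2).

A *statistical query* of tolerance $\eta$ returns the expectation of a $[-1,1]$-valued function of $(X,Y)$ up to an adversarial error $\eta$. Our algorithm uses its data only to estimate such expectations. For binary labels it can therefore be run with polynomially many queries of inverse-polynomial tolerance. The next theorem shows that no further saturating activation can be admitted.

**Theorem 2.2 (Necessity of the Bernstein condition).** *Let $\varphi:[0,\infty)\to[0,\infty)$ be bounded, continuous, and nondecreasing, and suppose it is not a Bernstein function. There is $k=k(\varphi)$ such that the following holds for every $A>0$ and all sufficiently large $d$. No algorithm making $d^A$ statistical queries of tolerance $d^{-A}$ attains $\|h-f\|_2^2\le d^{-k}$ with probability at least $1/2$ for all networks*

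$$
f(x)=\sum_{i\le d^k}a_i\,\varphi\big(b_i+(w_i\cdot x)^2\big),\qquad a_i,b_i\ge0,\quad 0\le f\le1,
$$

*when $Y\in\{0,1\}$ has conditional mean $f$.*

This applies to $\tanh$, the logistic function, $\arctan$, $\mathrm{erf}$, and $\min\{t,1\}$.

Theorem 2.1 is derived from a statement that does not mention networks. From now on, $\pi$ as a measure denotes a symmetric positive Borel measure on $\mathbb R^d$ of mass at most one. For Borel $\beta:\mathbb R^d\to[-1,1]$, define

$$
p_\beta(x)=\int\beta(\xi)\cos(\xi\cdot x)\,d\pi(\xi),\qquad p=p_1 .
$$

By Bochner's theorem, $p$ ranges over all real continuous positive-definite functions with $p(0)\le1$. The *smoothed spectrum* is

$$
K(z)=\mathbb E[p(X)\cos(z\cdot X)]=\int e^{-|z-\xi|^2/2}\,d\pi(\xi). \tag{4}
$$

Let $\Omega_\tau$ be the connected component of the origin in $\{K\ge\tau\}$. It is empty if $K(0)<\tau$. A *correlation query* of tolerance $\eta$ takes $\psi:\mathbb R^d\to[-1,1]$ and returns $\mathbb E[p(X)\psi(X)]$ up to error $\eta$.

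**Theorem 2.3 (Learning a connected positive spectrum).** *Let $0<\tau\le1/3$. A randomized algorithm uses $(d/\tau)^C$ operations and correlation queries of tolerance $(\tau/d)^C$. It returns at most $\tau^{-C}$ functions $\psi_i:\mathbb R^d\to[-1,1]$, each computable in $(d/\tau)^C$ operations. With probability at least $3/4$, for every $\beta$ there are coefficients with $\sum_i|\alpha_i|\le\tau^{-C}$ and*

$$
\Big\|p_\beta-\sum_i\alpha_i\psi_i\Big\|_2\le\tau+\Big(\int_{\mathbb R^d\setminus\Omega_\tau}|\beta|\,K\,d\pi\Big)^{1/2}. \tag{5}
$$

No sparsity, smoothness, or bound on the frequencies is assumed. Some form of connectivity is needed: a single cosine of high frequency is positive definite, and it is hard to learn from slightly noisy examples under lattice assumptions [20].

**Computational model.** As in [22], we count real operations. These include elementary functions, Gaussian and uniform sampling, and symmetric eigendecompositions. A subroutine that would exceed one of its stated size bounds stops and returns an empty output, so all cost bounds hold deterministically.

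**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $C$ and exponents hidden in $O(1)$ and $\mathrm{poly}$ are universal. To *clip* a quantity at $\Lambda$ is to project it onto $[-\Lambda,\Lambda]$. Clipping a random variable $U$ changes it by at most $\|U\|_4^2/\Lambda$ in $L^2$.

## 3. Modulated moments and compression without a rank bound

### 3.1. Hermite polynomials and bounded surrogates

For a real tensor $T$ of order $j$, let

$$
H_T(x)=\frac1{\sqrt{j!}}\,\mathbb E_Z\langle T,(x+\mathrm iZ)^{\otimes j}\rangle,\qquad Z\sim\mathcal N(0,I_d),
$$

where the pairing is bilinear. We use the following standard facts [14]. Polynomials $H_T$ of different orders are orthogonal. For equal orders, $\mathbb E[H_TH_{T'}]=\langle\operatorname{Sym}T,\operatorname{Sym}T'\rangle$. Hypercontractivity gives $\|H_T\|_4\le3^{j/2}|T|$. For $u\in\mathbb R^d$ and $\lambda\in\mathbb C$,

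$$
e^{\lambda u\cdot x-\lambda^2|u|^2/2}=\sum_{j\ge0}\frac{\lambda^j}{\sqrt{j!}}\,H_{u^{\otimes j}}(x). \tag{6}
$$

Finally, $\mathbb E|\langle T,(X+\mathrm iZ)^{\otimes j}\rangle|^2=2^jj!\,|\operatorname{Sym}T|^2$; see [22, Lemma 3.1].

A *tensor train* of bond dimension $n$ is a tensor whose entry $T_{i_1\cdots i_j}$ is a product of $j$ matrices of size at most $n\times n$, the $l$th depending only on $i_l$. Its pairing with $v^{\otimes j}$ takes $O(jdn^2)$ operations.

**Lemma 3.1 (Bounded surrogates).** *Let $T$ be a tensor train of order $j$ and bond dimension $n$ with $|T|\le1$, and let $\eta,\omega\in(0,1)$. One can construct a function $\widetilde H_T$, bounded by $2\cdot3^j/\eta$, such that $\|\widetilde H_T-H_T\|_2\le\eta$ with probability at least $1-\omega$. Construction and evaluation take $\mathrm{poly}(d,n,2^j,1/\eta,1/\omega)$ operations.*

*Proof.* Fix $N=\lceil2^{j+2}/(\eta^2\omega)\rceil$ independent copies $Z_l$ of $Z$, and average the functions $\operatorname{Re}\langle T,(x+\mathrm iZ_l)^{\otimes j}\rangle/\sqrt{j!}$. The expected squared $L^2$ distance of the average from $H_T$ is at most $2^j/N$. By Markov's inequality, the distance is at most $\eta/2$ with probability at least $1-\omega$. Clip the average at $2\cdot3^j/\eta$. Clipping is a contraction, and it moves $H_T$ by at most $\eta/2$. ∎

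Fix a center $z\in\mathbb R^d$. In integrals against $\pi$, write $u=\xi-z$. Define

$$
F_j^\beta=\int\beta(\xi)\,e^{-|u|^2/2}\,\frac{u^{\otimes j}}{\sqrt{j!}}\,d\pi(\xi),\qquad F_j=F_j^1 .
$$

Since $e^{-|u|^2}|u|^{2j}/j!$ is a Poisson probability, $|F_j^\beta|\le1$. Taking $\lambda=\mathrm i$ in (6) gives

$$
e^{-\mathrm iz\cdot x}\int\beta(\xi)e^{\mathrm i\xi\cdot x}\,d\pi(\xi)=\sum_{j\ge0}\mathrm i^jH_{F_j^\beta}(x). \tag{7}
$$

In particular,

$$
\mathbb E\big[p(X)e^{-\mathrm iz\cdot X}H_T(X)\big]=\mathrm i^j\langle F_j,T\rangle. \tag{8}
$$

Because $|p|\le1$, we may replace $H_T$ in (8) by its surrogate. For a unit tensor train $T$, correlation queries of tolerance $\Omega(3^{-j}\eta^2)$ therefore determine $\langle F_j,T\rangle$ to accuracy $\eta$.

### 3.2. Spectral thresholding in ordered tensor spaces

When $\pi$ is diffuse, the individual tensors $u^{\otimes j}$ need not lie near any small subspace. Their bounded averages do.

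**Lemma 3.2 (Compression of all dominated moments).** *Let $t\ge1$, $\eta,\omega\in(0,1)$, and $n=3t2^t/\eta^2$. For $0\le j\le t$, one can compute an isometry $V_j$ into $(\mathbb R^d)^{\otimes j}$ with at most $n$ columns, and a tensor $\widehat F_j$ in its range. All are represented by tensor trains of bond dimension at most $n$. With probability at least $1-\omega$,*

$$
|(I-V_jV_j^\top)F_j^\beta|\le\eta\quad\text{for all }\beta,\qquad|\widehat F_j-F_j|\le2\eta \qquad(0\le j\le t).
$$

*The procedure uses $\mathrm{poly}(d,2^t,1/\eta,1/\omega)$ operations and queries of tolerance $1/\mathrm{poly}(d,2^t,1/\eta)$.*

*Proof.* Put $\theta=1/n$ and

$$
\chi_j(u)=e^{-|u|^2/4}\frac{u^{\otimes j}}{\sqrt{2^jj!}},\qquad A_j=\int\chi_j\chi_j^\top\,d\pi .
$$

Again $|\chi_j|^2$ is a Poisson probability, so $A_j\succeq0$ and $\operatorname{tr}A_j\le1$. Moreover,

$$
\langle T,A_jT'\rangle=2^{-j}\binom{2j}{j}^{1/2}\langle F_{2j},T\otimes T'\rangle .
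$$

The prefactor is at most one, so these entries can be estimated by (8).

Start with $V_0=1$. Given $V_{j-1}$, let $U_j=V_{j-1}\otimes I_d$. Estimate $U_j^\top A_jU_j$ by a symmetric matrix with entrywise error $\theta/(nd)$, and hence with operator error $\theta$. Let $V_j$ be $U_j$ times the matrix of orthonormal eigenvectors whose estimated eigenvalues exceed $2\theta$. These eigenvector matrices are the tensor-train cores. The true matrix has at most $1/\theta$ eigenvalues above $\theta$, so $V_j$ has at most $n$ columns.

Let $Q_j=U_jU_j^\top-V_jV_j^\top$ be the projector onto the discarded space. By positivity,

$$
\|Q_jA_jQ_j\|_{\rm op}\le3\theta. \tag{9}
$$

We have $I-V_jV_j^\top=\sum_{i=1}^jQ_i\otimes I_d^{\otimes(j-i)}$, and the summands are mutually orthogonal projectors. From the definitions,

$$
(Q_i\otimes I)F_j^\beta=2^{j/2}\binom ji^{-1/2}\int\beta\,(Q_i\chi_i)\otimes\chi_{j-i}\,d\pi .
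$$

The operator $S:a\mapsto\int a\,Q_i\chi_i\,d\pi$ on $L^2(\pi)$ satisfies $SS^*=Q_iA_iQ_i$. Apply it to each coordinate of $\beta\chi_{j-i}$. By (9), the last integral has squared norm at most $3\theta\int|\chi_{j-i}|^2d\pi\le3\theta$. Summing over $i$ gives

$$
|(I-V_jV_j^\top)F_j^\beta|^2\le3j2^j\theta\le\eta^2 .
$$

To obtain $\widehat F_j$, estimate each coordinate of $V_j^\top F_j$ to accuracy $\eta/\sqrt n$ by (8). The only randomness is in the polynomially many surrogates, among which we divide $\omega$. ∎

## 4. Frequency covers from posterior means

In this section $\tau\le1/3$, $L=\log(1/\tau)\ge1$, and $R=51\sqrt L$.

### 4.1. Geometry of the smoothed spectrum

**Lemma 4.1 (Continuity, packing, and light frequencies).**

1. *For all $z,z'$, $K(z')\ge e^{-|z-z'|^2}K(z)^2$.*
2. *Suppose $e^{-r^2/2}\le\kappa/2$. A subset of $\{K\ge\kappa\}$ whose pairwise distances exceed $2r$ has at most $2/\kappa$ points.*
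3. *For every $\beta$, $\|p_\beta\|_2^2\le\int|\beta|K\,d\pi$.*

*Proof.* For the first claim, use $|z'-\xi|^2/2\le|z'-z|^2+|z-\xi|^2$ and then Cauchy–Schwarz. For the second, the closed ball of radius $r$ around each point has $\pi$-mass at least $\kappa-e^{-r^2/2}\ge\kappa/2$, and these balls are disjoint. For the third, $p_\beta$ is the real part of $\int\beta(\xi)e^{\mathrm i\xi\cdot x}d\pi$. That function has squared norm $\iint\beta(\xi)\beta(\xi')e^{-|\xi-\xi'|^2/2}d\pi\,d\pi\le\int|\beta|K\,d\pi$. ∎

### 4.2. A contracting decoder

Fix a center $z$. Let $\mu$ be the image of $e^{-|\xi-z|^2/2}d\pi(\xi)$ under $u=\xi-z$. Its mass is $K(z)$. For $0\le s\le1/2$, define

$$
G_s(x)=\int e^{\sqrt s\,u\cdot x-s|u|^2/2}\,d\mu(u),\qquad J_s(x)=\int u\,e^{\sqrt s\,u\cdot x-s|u|^2/2}\,d\mu(u).
$$

The ratio $m_s=J_s/G_s$ is the posterior mean of $u$ given $x\sim\mathcal N(\sqrt s\,u,I)$, under a prior proportional to $\mu$. This prior favors frequencies close to $z$. To compensate, we analyze observations whose signal is three times the desired displacement.

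**Lemma 4.2 (Posterior contraction).** *Suppose $K(z+v)\ge\tau$. Draw $s$ uniformly from $[0,1/2]$ and then $x\sim\mathcal N(3\sqrt s\,v,I)$. Then*

$$
\mathbb E\,\big|\tfrac13m_s(x)-v\big|^2\le\tfrac23\,(|v|^2+L).
$$

*Proof.* Let $B_s$ be a standard Brownian motion, put $x_s=(3sv+B_s)/\sqrt s$, and set

$$
Z_s=\int\exp\big(B_s\cdot(u-3v)-s|u-3v|^2/2\big)\,d\mu(u).
$$

This is a positive martingale with $Z_0\le1$. As a function of $u$, its integrand is proportional to that of $G_s(x_s)$. The Gaussian tails of $\mu$ permit differentiation under the integral, so Itô's formula gives

$$
d\log Z_s=D_s\cdot dB_s-\tfrac12|D_s|^2ds,\qquad D_s=m_s(x_s)-3v .
$$

Let $\sigma_n\uparrow1/2$ be stopping times that localize the stochastic integral. Optional stopping and Jensen's inequality give $\mathbb E\log Z_{\sigma_n}\ge\mathbb E\log Z_{1/2}$. By monotone convergence,

$$
\frac12\int_0^{1/2}\mathbb E|D_s|^2ds\le-\mathbb E\log Z_{1/2}. \tag{10}
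$$

The variable $\log Z_{1/2}$ is a convex function of $B_{1/2}$, so its expectation is at least its value at $B_{1/2}=0$. Since

$$
\tfrac14|u-3v|^2+\tfrac12|u|^2=\tfrac34|u-v|^2+\tfrac32|v|^2,
$$

we obtain

$$
\mathbb E\log Z_{1/2}\ge-\tfrac32|v|^2+\log\int e^{-3|\xi-z-v|^2/4}d\pi(\xi)\ge-\tfrac32|v|^2+\tfrac32\log K(z+v).
$$

The last step is Hölder's inequality for a measure of mass at most one. By (10), the average of $\mathbb E|D_s|^2$ over $[0,1/2]$ is at most $6(|v|^2+L)$. Divide by nine. ∎

The observation in Lemma 4.2 depends on the unknown vector $v$. For $|v|\le R$, however, pure noise imitates it with inverse-polynomial probability.

**Lemma 4.3 (Decoder).** *Given $z$, one can compute a list of $\tau^{-O(1)}$ points, using $(d/\tau)^{O(1)}$ operations and queries of tolerance $(\tau/d)^{O(1)}$, with the following property. For each fixed $\xi_0$ with $K(\xi_0)\ge\tau$ and $|\xi_0-z|\le R$, with probability at least $1-\tau/1000$ the list contains a point $z'$ such that*

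$$
|z'-\xi_0|\le0.9\,|z-\xi_0|+\sqrt L. \tag{11}
$$

*Proof.* Set

$$
\kappa=\tau^2e^{-R^2},\qquad q=\frac{e^{-9R^2/2}}{81},\qquad\gamma=\frac{q\kappa^2}4,\qquad\Delta=\frac{\gamma}{50R}.
$$

Each is at least $\tau^{O(1)}$. By (6),

$$
G_s=\sum_{j\ge0}s^{j/2}H_{F_j},\qquad(J_s)_a=\sum_{j\ge0}s^{j/2}\sqrt{j+1}\,H_{F_{j+1}[\cdot,a]},
$$

where $F_{j+1}[\cdot,a]$ is the slice with last index $a$. The squared norms of the slices sum to $|F_{j+1}|^2\le1$. Hence the terms with $j\ge t$ in both series have total squared $L^2$ norm at most $\sum_{j\ge t}(j+2)2^{-j}$.

Truncate the series at $t=O(L)$. Replace each $F_j$ by the tensor $\widehat F_j$ of Lemma 3.2, with $\eta=\tau^{O(1)}$. Replace each resulting Hermite polynomial, after rescaling, by a surrogate of accuracy $\tau^{O(1)}/\sqrt d$. With probability at least $1-\tau/2000$, this gives computable functions satisfying

$$
\mathbb E\big[|\widehat G_s(X)-G_s(X)|^2+|\widehat J_s(X)-J_s(X)|^2\big]\le q\Delta^2/4\qquad(0\le s\le\tfrac12). \tag{12}
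$$

One trial draws $s$ uniformly from $[0,1/2]$ and $x\sim\mathcal N(0,I)$. If $\widehat G_s(x)>0$, it outputs

$$
z'=z+\frac{\widehat J_s(x)}{3\widehat G_s(x)} .
$$

Let $v=\xi_0-z$, and let $E$ be the event $|m_s(x)/3-v|^2\le\frac34(|v|^2+L)$. Under the law in Lemma 4.2, Markov's inequality shows that $E$ has probability at least $1/9$. The density of that law with respect to the law of a trial has second moment $\mathbb E_se^{9s|v|^2}\le e^{9R^2/2}$. By Cauchy–Schwarz, a trial satisfies $E$ with probability at least $q$.

Lemma 4.1 gives $K(z)\ge\kappa$. By convexity of $1/t$,

$$
\mathbb E\frac1{G_s(X)}\le K(z)^{-2}\int\mathbb E\,e^{-\sqrt s\,u\cdot X+s|u|^2/2}d\mu=K(z)^{-2}\int e^{s|u|^2}d\mu\le\kappa^{-2}.
$$

Thus $G_s(x)<\gamma$ with probability at most $q/4$. By (12), the probability that either approximation error exceeds $\Delta$ is also at most $q/4$. With probability at least $q/2$, therefore, $E$ holds and neither exception occurs. In that case $|m_s(x)|\le6R$, and

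$$
\Big|\frac{\widehat J_s}{\widehat G_s}-m_s\Big|=\frac{|(\widehat J_s-J_s)-m_s(\widehat G_s-G_s)|}{\widehat G_s}\le\frac{2\Delta(1+6R)}{\gamma}\le0.3 .
$$

It follows that $|z'-\xi_0|\le\frac{\sqrt3}2(|v|+\sqrt L)+0.1$, which implies (11). Output the results of $\lceil(2/q)\log(2000/\tau)\rceil$ independent trials. ∎

### 4.3. Exploration and pruning

**Proposition 4.4 (Cover of the connected spectrum).** *Using $(d/\tau)^{O(1)}$ operations and queries of tolerance $(\tau/d)^{O(1)}$, one can compute a set $\mathcal W$ of at most $1+2\tau^{-124}$ points. With probability at least $0.9$, every point of $\Omega_\tau$ is within distance $R$ of $\mathcal W$.*

*Proof.* Begin with $\mathcal W=\{0\}$ and repeat the following round $\lceil2/\tau\rceil$ times, with fresh randomness.

1. Apply the decoder to every point of $\mathcal W$, then to all of its outputs, and so on to depth $40$.
2. Scan the outputs $z'$ at depth $40$ and estimate $K(z')$ to accuracy $\tau^{123}/4$ by (4). Add $z'$ to $\mathcal W$ if the estimate is at least $\frac34\tau^{123}$ and $z'$ is farther than $32\sqrt L$ from the current set.

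Every added point has $K\ge\tau^{124}$. Lemma 4.1 with $r=16\sqrt L$ therefore gives the size bound. The depth is constant, so the cost is polynomial.

For coverage, assume $\Omega_\tau\ne\emptyset$. Take a maximal subset of $\Omega_\tau$ that contains $0$ and has pairwise distances greater than $4\sqrt L$. By Lemma 4.1, it has at most $2/\tau$ points. The closed balls of radius $4\sqrt L$ around these points cover the connected set $\Omega_\tau$. We can thus order them as $\xi_0=0,\xi_1,\xi_2,\dots$ so that each later point is within $8\sqrt L$ of an earlier one.

We claim that after round $i$, the points $\xi_0,\dots,\xi_i$ are within $43\sqrt L$ of $\mathcal W$. Suppose this holds after round $i-1$. Then some $z\in\mathcal W$ is within $R=51\sqrt L$ of $\xi_i$. The recursion (11) keeps the distance at most $R$. Except with probability $40\tau/1000$, it therefore produces an output $z'$ at depth $40$ with

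$$
|z'-\xi_i|\le(0.9^{40}\cdot51+10)\sqrt L\le11\sqrt L .
$$

Lemma 4.1 gives $K(z')\ge\tau^{123}$, so $z'$ passes the test on $K$. Either $z'$ is added, or it is within $32\sqrt L$ of $\mathcal W$. This proves the claim. The total failure probability is at most $0.08$, and the covering radius is at most $47\sqrt L$. ∎

*Proof of Theorem 2.3.* Lemma 4.1 bounds the contribution of frequencies outside $\Omega_\tau$ by the second term of (5). We may therefore assume that $\beta$ vanishes there. Compute $\mathcal W$, and write $\beta=\sum_{z\in\mathcal W}\beta_z$ by assigning each frequency to a nearest center.

For $|u|\le R$, the Hermite terms of $e^{\mathrm iu\cdot x}$ of degree greater than $t$ have squared norm

$$
\mathbb P\big(\mathrm{Poisson}(|u|^2)>t\big)\le2^{-t}e^{R^2}.
$$

Choose $t=O(L)$ so that this is at most $\tau^2/9$. Since $\pi$ has mass at most one, truncating the expansion (7) of each $\beta_z$ at degree $t$ costs at most $\tau/3$ in total.

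Apply Lemma 3.2 at each center with $\eta=\tau/(3|\mathcal W|(t+1))$. Projecting the tensors $F_j^{\beta_z}$ onto the computed spaces costs another $\tau/3$. What remains is a combination of $N=\tau^{-O(1)}$ functions $e^{\mathrm iz\cdot x}H_T(x)$, where $T$ runs over the computed columns. These functions do not depend on $\beta$, and every coefficient has modulus at most one.

Replace each $H_T$ by a surrogate of accuracy $\tau/(3N)$. The surrogates are bounded by $\Lambda=6N3^t/\tau$. Return the functions $\cos(z\cdot x)\widetilde H_T(x)/\Lambda$ and $\sin(z\cdot x)\widetilde H_T(x)/\Lambda$. Taking real parts gives (5) with $\sum|\alpha_i|\le2N\Lambda$. We allow total failure probability $0.1$ for these last compressions and surrogates. ∎

## 5. Spectral structure of deep positive networks

### 5.1. Subordination and Gaussian mixtures

For $\Sigma\succeq0$, put $e_\Sigma(x)=\exp(-x^\top\Sigma x/2)$. Let $\mathcal C$ consist of the functions

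$$
f(x)=\ell\cdot x+b+\int(1-e_\Sigma(x))\,d\nu(\Sigma), \tag{13}
$$

where $b\ge0$ and $\nu$ is a finite positive measure on positive semidefinite matrices. Neither the rank of these matrices nor the mass of $\nu$ is bounded in advance.

**Lemma 5.1 (Representation at every depth).** *The class $\mathcal F$ is contained in the $L^2$ closure of $\mathcal C$.*

*Proof.* For each Bernstein function $\varphi$, there is a vaguely continuous family of sub-probability measures $(\rho_\lambda)_{\lambda\ge0}$ on $[0,\infty)$ with

$$
e^{-\lambda\varphi(s)}=\int e^{-rs}\,d\rho_\lambda(r)\qquad(s\ge0);
$$

see [18, Theorem 5.2]. Call $\int e_\Sigma\,d\nu$ a *mixture* if $\nu$ is a sub-probability measure. Products of mixtures are mixtures, because $e_\Sigma e_{\Sigma'}=e_{\Sigma+\Sigma'}$.

We show by induction that $e^{-\lambda y_j}$ is a mixture for every $\lambda\ge0$, with a mixing measure that depends measurably on $\lambda$. For $y_j=(w\cdot x)^2$, take $\Sigma=2\lambda ww^\top$. For the other units, use

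$$
e^{-\lambda y_j}=\int e^{-rb_j}\prod_{i<j}e^{-ra_{ji}y_i}\,d\rho_\lambda(r).
$$

Now let $y=b+\sum_ja_jy_j$. Then $e^{-\lambda y}$ is a mixture, so $(1-e^{-\lambda y})/\lambda\in\mathcal C$. This function lies between $0$ and $y$ and tends to $y$ as $\lambda\downarrow0$. Bernstein functions are concave, so $y$ grows at most quadratically. Dominated convergence completes the proof. ∎

From here on we use only (13). Theorem 2.1 consequently holds with $\mathcal C$ in place of $\mathcal F$. In particular, it covers $P(0)-P$ whenever $P$ is computed from centered Gaussian kernels by a circuit of products and nonnegative linear combinations, of any size.

### 5.2. Dimension reduction

**Lemma 5.2 (Few directions suffice).** *Let $f\in\mathcal C$ satisfy $\|f\|_2\le2$, and put $M_f=\mathbb E[f(X)(XX^\top-I)]$. Then $M_f\succeq0$ and $\operatorname{tr}M_f\le4$. Let $0<\theta\le1$, and let $Q$ be an orthogonal projector with $\|QM_fQ\|_{\rm op}\le\theta$ and $|Q\ell|\le\theta$. Then $\bar f=\mathbb E[f(X)\mid(I-Q)X]$ belongs to the class $\mathcal C$ on $\ker Q$, and*

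$$
\|f-\bar f\|_2\le10\,\theta^{1/8}.
$$

*Proof.* Write $w=\mathbb Ee_\Sigma(X)=\det(I+\Sigma)^{-1/2}$ and $\Gamma=\Sigma(I+\Sigma)^{-1}$. Gaussian integration gives

$$
\int(1-w)\,d\nu\le\mathbb Ef(X)\le2,\qquad M_f=\int w\,\Gamma\,d\nu .
$$

The trace bound follows from

$$
w\operatorname{tr}\Gamma\le w\log\det(I+\Sigma)=2w\log(1/w)\le2(1-w).
$$

Integrating $e_\Sigma$ over $QX$ gives $c_\Sigma e_{\Sigma'}$ with $0<c_\Sigma\le1$ and $\Sigma'\succeq0$. Since $1-c_\Sigma e_{\Sigma'}=(1-c_\Sigma)+c_\Sigma(1-e_{\Sigma'})$, we have $\bar f\in\mathcal C$.

Put $\rho=\theta^{1/4}/2$. The set $\{w<\rho\}$ has $\nu$-mass at most $4$, and on it $\|e_\Sigma\|_2^2\le w<\rho$. Its contribution to $f$ is therefore within $4\sqrt\rho$ of a constant.

Let $f_1$ be the contribution of $\{w\ge\rho\}$. On this set $\|I+\Sigma\|_{\rm op}\le w^{-2}$, so $\Sigma\preceq\rho^{-3}w\Gamma$. For a unit vector $v$ in the range of $Q$, Cauchy–Schwarz gives

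$$
(v\cdot\nabla f_1(x))^2\le\int_{w\ge\rho}v^\top\Sigma v\,d\nu\int_{w\ge\rho}x^\top\Sigma x\,e_\Sigma(x)^2\,d\nu\le2\rho^{-3}\theta\,f_1(x).
$$

Here we used $se^{-2s}\le1-e^{-s}$. Taking the supremum over $v$ and then the expectation gives $\mathbb E|Q\nabla f_1|^2\le4\rho^{-3}\theta$. Apply the Gaussian Poincaré inequality in the variables $QX$ and add the three contributions:

$$
\|f-\bar f\|_2\le|Q\ell|+4\sqrt\rho+2\rho^{-3/2}\sqrt\theta\le10\,\theta^{1/8}.\qquad∎
$$

### 5.3. A finite difference with connected spectrum

We now work in $\mathbb R^n$. Put $\Pi=\int\mathcal N(0,\Sigma)\,d\nu(\Sigma)$. For $f\in\mathcal C$ with $\|f\|_2\le2$,

$$
f(x)=\ell\cdot x+b+\int(1-\cos\xi\cdot x)\,d\Pi(\xi),\qquad\int(1-e^{-|\xi|^2/2})\,d\Pi\le2. \tag{14}
$$

The mass of $\Pi$ near the origin can be arbitrarily large. A finite difference removes this difficulty. Let $a=1/(24n)$ and $S\sim\mathcal N(0,aI_n)$, and define

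$$
p(x)=\tfrac12+\tfrac14\big(\mathbb Ef(x+S)-f(x)\big). \tag{15}
$$

By (14), $p(x)=\int\cos(\xi\cdot x)\,d\pi(\xi)$ for the symmetric positive measure

$$
d\pi=\tfrac12\,d\delta_0+\tfrac14\,\vartheta(|\xi|^2)\,d\Pi,\qquad\vartheta(t)=1-e^{-at/2}.
$$

Its mass is at most one, so Theorem 2.3 applies to it.

**Lemma 5.3 (Connectivity).** *For this measure and $0<\kappa\le1$, we have $\{K\ge\kappa\}\subseteq\Omega_\tau$ with $\tau=\kappa^3/1024$.*

*Proof.* Write $K(z)=\frac12e^{-|z|^2/2}+K_1(z)$. We first show that

$$
K_1(sz)\ge\tfrac12s^2K_1(z)\qquad(0\le s\le1). \tag{16}
$$

It suffices to treat one Gaussian component. With $w,\Gamma$ as above and $N\sim\mathcal N(0,\Gamma)$,

$$
\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\big[e^{-|z-\xi|^2/2}\vartheta(|\xi|^2)\big]=w\,e^{-z^\top(I+\Sigma)^{-1}z/2}\;\mathbb E\,\vartheta(|\Gamma z+N|^2).
$$

The exponential factor does not decrease when $z$ is replaced by $sz$. Put $y=\Gamma z$. Then $|sy+N|^2+|sy-N|^2\ge s^2|y+N|^2$. The function $\vartheta$ is increasing and concave and vanishes at zero. Hence

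$$
\vartheta(|sy+N|^2)+\vartheta(|sy-N|^2)\ge\vartheta(s^2|y+N|^2)\ge s^2\vartheta(|y+N|^2).
$$

Taking expectations and using the symmetry of $N$ proves (16).

Suppose $K(z)\ge\kappa$. We show that $K\ge\tau$ on the segment from $0$ to $z$. This is immediate if $e^{-|z|^2/2}\ge\kappa$. Otherwise $K_1(z)\ge\kappa/2$, and (16) gives $K_1(sz)\ge s^2\kappa/4$. The integral of $K_1$ along the segment is then at least $|z|\kappa/12$. Its integral along any line is at most $\frac12\int e^{-t^2/2}dt<4/3$. Thus $|z|\le16/\kappa$. If $s|z|\le1$, then $K(sz)\ge e^{-1/2}/2$. If $s|z|>1$, then $s\ge\kappa/16$ and $K(sz)\ge\kappa^3/1024$. ∎

**Lemma 5.4 (Recovering the network from the difference).** *Let $0<r\le1$ and $M=288n/r^2$. There are a function $\beta:\mathbb R^n\to[0,1]$ and a polynomial $q$ of degree at most two such that*

$$
\|f-q+Mp_\beta\|_2\le3r^2,\qquad\|q\|_2\le M+5 .
$$

*Proof.* We have $1-e^{-t/2}\ge\min\{t,1\}/3$, so (14) gives $\int\min\{|\xi|^2,1\}d\Pi\le6$. Also,

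$$
\big\|1-\cos(\xi\cdot X)-\tfrac12(\xi\cdot X)^2\big\|_2\le\frac{\sqrt{105}}{24}|\xi|^4\le\tfrac12|\xi|^4 .
$$

The frequencies with $|\xi|\le r$ thus contribute a quadratic form, up to an error of $3r^2$. For $|\xi|>r$, we have $\vartheta(|\xi|^2)\ge ar^2/3=4/M$. Set $\beta(\xi)=4/(M\vartheta(|\xi|^2))$ on this region and $\beta=0$ elsewhere. These frequencies contribute a constant minus $Mp_\beta$. The bound on $q$ follows from the triangle inequality. ∎

## 6. Agnostic learning of deep positive networks

### 6.1. Features at a given accuracy

**Proposition 6.1 (Feature construction).** *There is a universal $C_1$ with the following property. Given $0<\eta\le1/2$, an algorithm uses $d\eta^{-C_1}$ samples and $\mathrm{poly}(d/\eta)$ operations. It returns at most $\eta^{-C_1}$ functions $\psi_i:\mathbb R^d\to[-1,1]$, each computable in $d\eta^{-C_1}$ operations. If $\zeta:=\|g-f\|_2\le\eta^{C_1}$ for some $f\in\mathcal C$, then with probability at least $1/2$ there are coefficients satisfying*

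$$
\sum_i|\alpha_i|\le\eta^{-C_1},\qquad\Big\|g-\sum_i\alpha_i\psi_i\Big\|_2\le\eta .
$$

*Proof.* Note that $\|f\|_2\le2$. All parameters below depend polynomially on $\eta$, and $C_1$ is chosen last.

*Reducing the dimension.* Let $\theta=(\eta/50)^8$. Estimate $\mathbb E[Y(XX^\top-I)]$ by $\widehat M$, with operator error $\theta/8$. Estimate $\mathbb E[YX]$ by $\widehat\ell$, with error $\theta/2$.

For these estimates, clip $Y$ at $\Lambda=C\theta^{-2}$ and take empirical means. For a unit vector $v$ and $U\in\{v\cdot X,(v\cdot X)^2-1\}$, the bias is at most

$$
\|Y\|_2\|U\|_4\,\mathbb P(|Y|>\Lambda)^{1/4}=O(\Lambda^{-1/2}).
$$

The clipped products have subexponential norm $O(\Lambda)$. Bernstein's inequality and a $1/4$-net of the sphere show that $O(d\theta^{-6})$ samples suffice with probability $7/8$.

Replacing $g$ by $f$ changes the matrix by at most $\sqrt2\zeta$ and the vector by at most $\zeta$. For $\zeta\le\theta/12$, we obtain $\|\widehat M-M_f\|_{\rm op}\le\theta/4$ and $|\widehat\ell-\ell|\le\theta$. Take the span of $\widehat\ell$ and the eigenvectors of $\widehat M$ with eigenvalue above $\theta/2$, using any line if this span is zero. Since $\operatorname{tr}M_f\le4$, its dimension $n$ is at most $17/\theta$. The projector onto its orthogonal complement satisfies the hypotheses of Lemma 5.2, so $\|f-\bar f\|_2\le\eta/5$.

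Project all further examples onto this subspace. Their inputs are standard Gaussian in $\mathbb R^n$. Their conditional mean is within $\zeta$ of $\bar f$, because conditional expectation is a contraction.

*Simulating queries.* Define $p$ from $\bar f$ by (15). For $|\psi|\le1$, a translation of Gaussian measure gives

$$
\mathbb E[p\psi]=\tfrac12\mathbb E\psi(X)+\tfrac14\mathbb E[\bar f(X)\Psi],\qquad\Psi=\psi(X-S)\,e^{S\cdot X-|S|^2/2}-\psi(X),
$$

where $S$ is independent of the example. The exponential has fourth moment

$$
\mathbb Ee^{6|S|^2}=\Big(1-\frac1{2n}\Big)^{-n/2}\le\sqrt2,
$$

so $\|\Psi\|_4\le3$. Replacing $\bar f(X)$ by $Y$ changes $\mathbb E[\bar f(X)\Psi]$ by at most $3\zeta$. Clipping $\Psi$ at $\Lambda'$ adds bias at most $9/\Lambda'$ and leaves variance at most $\Lambda'^2$.

Use fresh samples for each query. By Chebyshev's inequality, any $N$ adaptive queries of tolerance $\eta'\ge2\zeta$ can be answered with $\mathrm{poly}(N/\eta')$ samples and total failure probability $1/8$.

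*Constructing the features.* Take $r^2=\eta/15$ in Lemma 5.4, and set

$$
\kappa=\Big(\frac\eta{10M}\Big)^2,\qquad\tau=\frac{\kappa^3}{1024}.
$$

Run the algorithm of Theorem 2.3 in dimension $n$. Its tolerance $(\tau/n)^C$ is at least a fixed power of $\eta$, so the simulation is valid when $C_1$ is large enough. By Lemma 5.3, $K<\kappa$ outside $\Omega_\tau$. The features therefore approximate $Mp_\beta$ to error $M(\tau+\sqrt\kappa)\le\eta/5$, with total coefficient size at most $M\tau^{-C}$.

Add the orthonormal Hermite polynomials of degree at most two in $n$ variables. The coefficients of $q$ in this basis have absolute sum at most $(n+1)(M+5)$. Clipping these polynomials at $45(n+1)(M+5)/\eta$ changes $q$ by at most $\eta/5$. Rescale them to take values in $[-1,1]$.

There are five errors, each at most $\eta/5$: the distance from $g$ to $f$, the distance from $f$ to $\bar f$, the error in Lemma 5.4, and the approximations of $Mp_\beta$ and $q$. The failure probability is at most $1/8+1/8+1/4$. ∎

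### 6.2. Scale selection and regression

*Proof of Theorem 2.1.* Let $\eta$ range over $1/2,1/4,\dots,\eta_0$, where $\sqrt\varepsilon/4<\eta_0\le\sqrt\varepsilon/2$. For each value, run Proposition 6.1 independently $\lceil\log_2(2/\delta)\rceil$ times. Pool all the features, and put $B=\eta_0^{-C_1}$. We claim that, with probability at least $1-\delta/2$,

$$
\min_{\sum|\alpha_i|\le B}\Big\|g-\sum_i\alpha_i\psi_i\Big\|_2^2\le4\mathcal A^{1/C_1}+\varepsilon/4. \tag{17}
$$

If no grid value satisfies $\sqrt{\mathcal A}<\eta^{C_1}$, then $4\mathcal A^{1/C_1}\ge1$ and $\alpha=0$ suffices. Otherwise take the smallest such value. Either $\eta=\eta_0$ or $\eta^2\le4\mathcal A^{1/C_1}$. By Lemma 5.1, the hypothesis of Proposition 6.1 holds at this value, and one of its runs succeeds with probability at least $1-\delta/2$. This proves (17).

Using fresh samples, estimate all $\mathbb E[\psi_i\psi_j]$ by the empirical Gram matrix and all $\mathbb E[Y\psi_i]$ by medians of means. Entrywise accuracy $\varepsilon/(24B^2)$ with failure probability $\delta/2$ requires $\varepsilon^{-O(1)}\log(1/\delta)$ samples. On the $\ell_1$ ball of radius $B$, the resulting convex quadratic function differs from $\mathcal R(\sum_i\alpha_i\psi_i)-\mathbb EY^2$ by at most $\varepsilon/8$.

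Minimize it to accuracy $\varepsilon/4$ by the conditional gradient method, which takes $O(B^2/\varepsilon)$ steps. The result $h$ is within $\varepsilon/2$ of the minimum in (17). This proves (3) with $c=1/C_1$. Summing over the runs gives the stated costs. ∎

## 7. Lower bounds outside the Bernstein class

**Lemma 7.1 (Hidden high-degree components).** *Fix $A>0$ and an integer $r>3A$. For each $d$, take a function $\sigma:\mathbb R\to[0,1]$, unit vectors $u_i$, and probability weights $\rho_i$. For a Haar-random orthogonal matrix $O$, put*

$$
f_O(x)=\sum_i\rho_i\,\sigma(Ou_i\cdot x).
$$

*Suppose that the Hermite part $f_0$ of $f_O$ of degree below $2r$ does not depend on $O$, and let $g_O=f_O-f_0$. Consider any algorithm making $d^A$ statistical queries of tolerance $d^{-A}$ to binary labels with mean $f_O$. Against a suitable oracle, with probability $1-o(1)$ its output satisfies*

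$$
\|h-f_O\|_2^2\ge\|g_O\|_2^2-d^{-A}.
$$

*Proof.* Let $s_u$ be the part of $\sigma(u\cdot x)$ of degree at least $2r$. Then $|\langle s_u,s_v\rangle|\le(u\cdot v)^{2r}$. For independent uniform unit vectors $u,v$, the operator $\mathbb E\,s_u\otimes s_u$ has squared Hilbert–Schmidt norm

$$
\mathbb E\langle s_u,s_v\rangle^2\le\mathbb E(u\cdot v)^{4r}\le(4r/d)^{2r}.
$$

This bounds its operator norm. By convexity, every fixed $q\in L^2$ satisfies

$$
\mathbb E_O\langle q,g_O\rangle^2\le\mathbb E_u\langle q,s_u\rangle^2\le(4r/d)^r\|q\|_2^2. \tag{18}
$$

Write a query as $q_0(x)+yq_1(x)$, where $|q_1|\le2$. The oracle answers $\mathbb E[q_0+f_0q_1]$ whenever this is within tolerance, and answers exactly otherwise. Fix the randomness of the algorithm and consider the queries and output produced by these reference answers. They do not depend on $O$. By (18), the probability that some reference answer is invalid is at most $4d^{3A}(4r/d)^r=o(1)$.

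We may assume $h\in L^2$. Let $q$ be a unit vector whose span contains $h-f_0$. Then $\|h-f_O\|_2^2\ge\|g_O\|_2^2-\langle q,g_O\rangle^2$, and (18) completes the proof. ∎

*Proof of Theorem 2.2.* We first show that the high derivatives of a smoothed activation change sign. We use this to cancel a long range of Hermite coefficients, and then make the remaining low-degree coefficients rotation invariant.

*Sign changes.* Let $\psi(t)=\int\varphi(t+s)\varrho(s)\,ds$, where $\varrho$ is a smooth probability density with compact support in $(0,\infty)$. Then $\psi$ is bounded and nondecreasing, and each of its derivatives is bounded. Bernstein functions are closed under pointwise limits [18, Chapter 3]. We can therefore choose $\varrho$ so that $\psi$ is not a Bernstein function. In particular, $\psi$ is not constant.

Suppose that $\psi^{(n)}$ does not change sign, for some $n\ge2$. Then $\psi^{(n-1)}$ is monotone, and it tends to zero because $\psi$ is bounded. Hence $\psi^{(n-1)}$ has the opposite sign throughout. Descending to $\psi'$, which is nonnegative and not identically zero, gives $(-1)^{j-1}\psi^{(j)}\ge0$ for all $1\le j\le n$. This cannot hold for infinitely many $n$. Thus there is $n_0\ge1$ such that $\psi^{(n)}$ takes both signs for every $n>n_0$.

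Set $k=2n_0+1$. We may assume $A\ge k$. Fix an integer $r>3A$.

*Cancellation.* Let $G\sim\mathcal N(0,1)$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. For $a,b\ge0$, consider

$$
v(a,b)=\Big(\mathbb E\big[\varphi(b+aG^2)\,\mathrm{He}_{2n}(G)\big]\Big)_{n_0<n\le r}\in\mathbb R^{r-n_0}.
$$

The convex cone generated by these vectors is the whole space. Otherwise some $\lambda\ne0$ satisfies $\lambda\cdot v(a,b)\ge0$ for all $a,b\ge0$. Averaging over shifts of $b$ gives the same inequality with $\psi$ in place of $\varphi$. By Taylor's theorem and orthogonality,

$$
\mathbb E\big[\psi(b+aG^2)\,\mathrm{He}_{2n}(G)\big]=\frac{(2n)!}{n!}\,a^n\psi^{(n)}(b)+O(a^{n+1}).
$$

Let $n$ be the least index with $\lambda_n\ne0$, and let $a\downarrow0$. We obtain $\lambda_n\psi^{(n)}(b)\ge0$ for every $b$, a contradiction.

By Carathéodory's theorem, the last coordinate vector is a nonnegative combination of at most $r$ vectors $v(a,b)$. After rescaling, this gives an even function

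$$
\sigma(t)=\sum_{l\le r}c_l\,\varphi(b_l+a_lt^2),\qquad c_l\ge0,\quad0\le\sigma\le1 .
$$

Its normalized Hermite coefficients $\widehat\sigma_j$ vanish for $2n_0<j<2r$, and $\widehat\sigma_{2r}\ne0$. The function $\sigma$ does not depend on $d$.

*Symmetrization.* By Carathéodory's theorem again, there are $N\le d^{2n_0}+1$ unit vectors $u_i$ and probability weights $\rho_i$ such that $\sum_i\rho_iu_i^{\otimes2n_0}$ equals the corresponding moment of the uniform law on the sphere. Contracting pairs of indices gives the same identity at all lower even orders. The Hermite part of $f_O$ of degree below $2r$ is therefore independent of $O$. For large $d$,

$$
\|g_O\|_2^2\ge\widehat\sigma_{2r}^{\,2}\sum_{i,l}\rho_i\rho_l(u_i\cdot u_l)^{2r}\ge\frac{\widehat\sigma_{2r}^{\,2}}N>2d^{-k},
$$

and $f_O$ has at most $rN\le d^k$ terms. Lemma 7.1 now gives $\|h-f_O\|_2^2>d^{-k}$ with probability $1-o(1)$. ∎

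**Remark 7.2 (The power of the approximation error).** An efficient statistical-query algorithm cannot achieve (3) with $c>1/2$. Take $\sigma_0(t)=(2-e^{-d^2t^2})/4$, so that $\sigma_0(u\cdot x)\in\mathcal F$. Its variance is of order $1/d$, and its Hermite coefficients of degrees $1,\dots,2r-1$ are $O_r(1/d)$. Cancel these coefficients by subtracting a combination of fixed bounded functions dual to the corresponding Hermite polynomials. For large $d$, the result $\sigma$ takes values in $[0,1]$, and the conditional mean $\sigma(u\cdot x)$ has $\mathcal A=O_r(d^{-2})$. Lemma 7.1 forces squared error $\Omega(1/d)$.

**Remark 7.3 (Evenness of the first layer).** In (2), the linear term enters only at the output. For statistical queries, Theorem 2.1 fails if unpaired ReLUs may feed later layers. Following [7], let $u_1,\dots,u_{2r+1}$ form a regular polygon in a plane, with equal weights, and take $\sigma=\mathbf 1_{(0,\infty)}$. The odd moments of the polygon below order $2r+1$ vanish, as do the even Hermite coefficients of $\sigma-1/2$. Thus Lemma 7.1 applies with $f_0=1/2$, and $|g_O|\ge1/(4r+2)$ everywhere. For softsign $\varphi$, the function $\sigma$ is the $L^2$ limit of $\varphi(\Lambda\operatorname{ReLU}(t))$ as $\Lambda\to\infty$.

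## 8. Discussion

The polynomial learnability of positive ReLU networks is a case of a statement about Fourier transforms. It needs neither a finite set of hidden directions nor low-rank moments. A nonnegative spectrum that is connected to the origin is enough. Bernstein activations preserve this structure through any number of layers. Among bounded, continuous, nondecreasing activations, they are exactly the ones for which positive networks can be learned with polynomially many statistical queries of inverse-polynomial tolerance.

The result is not a depth separation: by Lemma 5.1, every target is a limit of mixtures with two hidden layers and unrestricted width. The polynomial exponents are universal but very large, and we have not tried to reduce them. It remains open whether the output can be a positive network when the target has polynomial size, whether $c=1/2$ is attainable in (3), and which non-Gaussian input laws admit an analogue of Theorem 2.3.
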